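# A short proof of the boundedness criterion for Tikhonov-type regularization of equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oliveira, Santos and Silva proved, under suitable assumptions, that a monotone or pseudomonotone equilibrium problem in a Hilbert space is solvable exactly when its Tikhonov-type regularized solutions stay bounded. We prove both of their criteria, and the existence of the regularized solutions, by one short argument. As in their work, the bifunctions are weakly upper semicontinuous in the first variable and convex and weakly lower semicontinuous in the second, and the regularizing bifunction is strongly monotone. Their growth condition on that bifunction is not needed. In the pseudomonotone case, their coercivity condition is assumed only to guarantee that regularized solutions exist.

*Keywords:* Equilibrium problem; Tikhonov-type regularization; Pseudomonotone bifunction

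## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $\mathcal H$. An *equilibrium bifunction* is a map $f:C\times C\to\mathbb R$ that vanishes on the diagonal. It defines the problem

$$EP(f,C):\qquad \text{find } x^*\in C \text{ with } f(x^*,y)\ge 0 \text{ for every } y\in C,$$

whose solution set we write as $S(f,C)$. The problem goes back to Fan [5]. Blum and Oettli [2] describe how it covers optimization, variational inequalities and Nash equilibria.

Tikhonov-type regularization replaces $f$ by

$$f_\lambda=f+\lambda g,\qquad \lambda>0, \tag{1.1}$$

where $g$ is a strongly monotone equilibrium bifunction. Hung and Muu [6] studied this scheme for pseudomonotone $f$ in finite dimensions. Konnov and Dyabilkin [9] treated finite-dimensional regularization with coercivity in place of monotonicity. Alleche, Rădulescu and Sebaoui [1] allowed strictly pseudomonotone regularizing bifunctions.

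Our starting point is the paper of Oliveira, Santos and Silva [11]. Their main results, Theorems 3.3 and 3.5, say that for $\lambda_k\to0$ a sequence $x^k\in S(f_{\lambda_k},C)$ is bounded if and only if $S(f,C)\neq\emptyset$. They assume semicontinuity and convexity (H1–H2 below) and a growth condition on $g$ (H4). They also assume that $f$ is either monotone, or pseudomonotone and coercive (H5).

The two cases are proved separately in [11]. The monotone case uses an existence theorem of Iusem, Kassay and Sosa [7] and the maximal monotonicity of subdifferentials. The pseudomonotone case uses Fan's inequality, a local-to-global lemma and a case analysis on the boundary of a ball. Both use H4 to bound $\{x^k\}$.

The present proof rests on two observations.

- Inversion in a unit sphere turns an unbounded sequence into a convergent one. This gives, in one line, the only estimate required, and it replaces both the subdifferential argument and H4.
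- Solutions on expanding balls and solutions with vanishing parameter have a common property, (3.2) below. A single lemma about this property yields both the existence of regularized solutions and the criterion.

No result on equilibrium problems is assumed. Apart from standard facts about the weak topology, we use only Brouwer's theorem, and we use it only for the existence of regularized solutions. Remark 3.2 credits the ingredients taken from earlier work.

Section 2 fixes the terminology and proves Fan's inequality in the form we need. Section 3 contains the proof, followed by remarks and examples.

## 2. Preliminaries

**Definition 2.1.** A bifunction $\psi:C\times C\to\mathbb R$ is

(i) *strongly monotone* with modulus $\beta>0$ if $\psi(x,y)+\psi(y,x)\le-\beta\|x-y\|^2$ for all $x,y\in C$;

(ii) *monotone* if $\psi(x,y)+\psi(y,x)\le0$ for all $x,y\in C$;

(iii) *pseudomonotone* if, for all $x,y\in C$, $\psi(x,y)\ge0$ implies $\psi(y,x)\le0$.

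Each of these properties implies the next.

**Definition 2.2.** A function $h:C\to\mathbb R$ is *weakly upper semicontinuous* if $\limsup_k h(x^k)\le h(x)$ whenever $x^k\rightharpoonup x$ in $C$. It is *weakly lower semicontinuous* if $-h$ is weakly upper semicontinuous.

**Remark 2.1.** We use three textbook facts.

- A bounded sequence in a closed convex subset of $\mathcal H$ has a subsequence converging weakly to a point of that subset.
- A weakly sequentially compact subset of $\mathcal H$ is weakly compact (Eberlein–Šmulian). This is needed only because Definition 2.2, like that of [11], is sequential.
- A continuous map of the convex hull of finitely many points into itself has a fixed point (Brouwer).

The next lemma is due to Fan [5]. For completeness we include the standard partition-of-unity proof (compare [3]).

**Lemma 2.1.** *Let $K\subset C$ be nonempty, bounded, closed and convex. Let $\psi$ be an equilibrium bifunction that is weakly upper semicontinuous in its first variable and convex in its second. Then $S(\psi,K)\ne\emptyset$.*

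**Proof.** For $y\in K$, the set $A(y)=\{x\in K:\psi(x,y)\ge0\}$ contains $y$. It is weakly sequentially compact, hence weakly compact and closed. Since $S(\psi,K)=\bigcap_{y\in K}A(y)$, it suffices to show that finitely many of these sets always meet.

Suppose that $A(y_1)\cap\dots\cap A(y_m)=\emptyset$. Then

$$a_i(x)=\frac{\operatorname{dist}(x,A(y_i))}{\sum_j\operatorname{dist}(x,A(y_j))}$$

defines continuous nonnegative functions on $K$ with sum $1$, and $a_i(x)>0$ only if $\psi(x,y_i)<0$. Brouwer's theorem gives a point $x$ in the convex hull of the $y_i$ with $x=\sum_i a_i(x)y_i$. By convexity,

$$0=\psi(x,x)\le\sum_i a_i(x)\,\psi(x,y_i)<0,$$

which is impossible. □

## 3. The Tikhonov-type regularization

We keep the labels of [11] for the following conditions on an equilibrium bifunction $\psi$.

- **H1.** $\psi(\cdot,y)$ is weakly upper semicontinuous for each $y\in C$.
- **H2.** $\psi(x,\cdot)$ is convex and weakly lower semicontinuous for each $x\in C$.
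- **H3.** $\psi$ is strongly monotone, with modulus $\beta>0$.
- **H4.** $\limsup_{\|y\|\to\infty}|\psi(x,y)|/\|y-x\|<\infty$ for each $x\in C$.
- **H5.** Whenever $\{x^k\}\subset C$ and $\|x^k\|\to\infty$, some $u\in C$ satisfies $\psi(x^k,u)\le0$ for all large $k$.

Condition H4 is listed only for comparison and is never assumed.

*From now on, $f$ and $g$ are equilibrium bifunctions, $f$ satisfies* H1–H2*, and $g$ satisfies* H1–H3. We define $f_\lambda$ by (1.1) and put $f_0=f$. Every $f_\lambda$ is then an equilibrium bifunction satisfying H1–H2.

**Lemma 3.1.** *If an equilibrium bifunction $\psi$ satisfies* H2 *and* H3*, then $\{x\in C:\psi(x,u)\ge0\}$ is bounded for every $u\in C$.*

**Proof.** Otherwise the set contains points $x^k$ with $1\le\|x^k-u\|\to\infty$. Invert them in the unit sphere about $u$:

$$y^k=u+\frac{x^k-u}{\|x^k-u\|^2}.$$

The point $y^k$ lies on the segment $[u,x^k]\subset C$, and $y^k\to u$. Using first convexity and $\psi(u,u)=0$, and then H3 and $\psi(x^k,u)\ge0$, we get

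$$\psi(u,y^k)\le\frac{\psi(u,x^k)}{\|x^k-u\|^2}\le-\beta. \tag{3.1}$$

Lower semicontinuity now gives $0=\psi(u,u)\le-\beta$, a contradiction. □

**Lemma 3.2.** *Let $\lambda_k>0$ with $\lambda_k\to\lambda\in[0,\infty)$, and let $\{x^k\}\subset C$ be such that*

$$\text{for each } y\in C,\qquad f_{\lambda_k}(x^k,y)\ge0\ \text{ for all large } k. \tag{3.2}$$

(a) *If $f$ satisfies* H5*, then $\{x^k\}$ is bounded.*

(b) *If $\{x^k\}$ is bounded, then $S(f_\lambda,C)\neq\emptyset$.*

**Proof.** Property (3.2) is inherited by subsequences.

(a) If $\{x^k\}$ is unbounded, pass to a subsequence with $\|x^k\|\to\infty$, and take $u$ from H5. For all large $k$, (3.2) gives

$$\lambda_k\,g(x^k,u)\ge-f(x^k,u)\ge0 .$$

This contradicts Lemma 3.1 for $g$.

(b) Pass to a subsequence with $x^k\rightharpoonup\bar x\in C$. Fix $y\in C$ and $M>g(\bar x,y)$. By H1 for $g$ and (3.2), we have $0\le f(x^k,y)+\lambda_kM$ for all large $k$. By H1 for $f$, it follows that $0\le f(\bar x,y)+\lambda M$. Letting $M\downarrow g(\bar x,y)$ gives $f_\lambda(\bar x,y)\ge0$. □

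We apply Lemma 3.2 twice. The first application, with a constant parameter, shows that the scheme is well defined.

**Theorem 3.1.** *Let $\lambda>0$. If $f$ is monotone or satisfies* H5*, then $S(f_\lambda,C)\ne\emptyset$. If $f$ is monotone, the solution is unique.*

**Proof.** For large $k$ the set $C_k=\{x\in C:\|x\|\le k\}$ is nonempty, and Lemma 2.1 gives $x^k\in S(f_\lambda,C_k)$. Each $y\in C$ lies in $C_k$ for all large $k$, so (3.2) holds with $\lambda_k=\lambda$. By Lemma 3.2(b), existence follows once $\{x^k\}$ is bounded.

Under H5, boundedness is Lemma 3.2(a). If $f$ is monotone, then $f_\lambda$ satisfies H3 with modulus $\lambda\beta$, so boundedness follows from (3.2) and Lemma 3.1 for $f_\lambda$. In this case any two solutions $x,x'$ satisfy

$$0\le f_\lambda(x,x')+f_\lambda(x',x)\le-\lambda\beta\|x-x'\|^2,$$

so they coincide. □

The second application, with a vanishing parameter, gives the main theorem.

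**Theorem 3.2.** *Let $f$ be pseudomonotone (for instance, monotone). Let $\lambda_k>0$ with $\lambda_k\to0$, and let $x^k\in S(f_{\lambda_k},C)$ for every $k$. The following are equivalent:*

(i) *$\{x^k\}$ is bounded;*

(ii) *$S(f,C)\neq\emptyset$;*

(iii) *$f$ satisfies* H5.

**Proof.** The sequence satisfies (3.2) with $\lambda=0$. Thus (iii) ⇒ (i) is Lemma 3.2(a), and (i) ⇒ (ii) is Lemma 3.2(b). For (ii) ⇒ (iii), take $u\in S(f,C)$. Pseudomonotonicity gives $f(x,u)\le0$ for all $x\in C$, so this $u$ serves in H5 for every sequence. □

### 3.1. Comparison with earlier results

**Remark 3.1.** Theorem 3.1 contains Theorems 3.2 and 3.4 of [11]. Theorem 3.2 contains the two main results, Theorems 3.3 and 3.5 of [11], and under the hypotheses of either one the sequence $\{x^k\}$ exists by Theorem 3.1. Since Theorem 3.5 of [11] assumes H5, both of its equivalent statements are in fact always true.

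The existence theorem that [11] imports from [7], stated there as Theorem 3.1, also follows. Suppose $f$ satisfies H1, H2 and H5, and take $g(x,y)=\langle x,y-x\rangle$, which satisfies H1–H3. Our Theorem 3.1 gives $x^k\in S(f_{1/k},C)$, and Lemma 3.2 then gives $S(f,C)\ne\emptyset$.

**Remark 3.2.** Several ingredients are not new.

- The weak limit in Lemma 3.2(b) and the deduction of $g(x^k,u)\ge0$ from $f(x^k,u)\le0$ both appear in [11]. So does the exhaustion of $C$ by balls, a classical device.
- The equivalence of (ii) and (iii) is known; see [7] and [8, Theorem 2.5].
- That strong monotonicity forces coercivity is also known. It is proved with a subgradient in [11, proof of Theorem 3.2], and for a quadratic regularizing term with an affine minorant in [8, Lemma 3.1]. See [10] for existence under strong pseudomonotonicity.
- Pulling a divergent sequence back along segments is familiar from recession arguments, as in [4, Proposition 5.3]. There the factor is the reciprocal of the distance, and a weak limit is taken. In (3.1) the factor is squared, so the points converge to $u$ itself.

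Our contribution is the reduction of all four theorems of [11] to (3.1) and Lemma 3.2.

**Example 3.1.** Dropping H4 enlarges the class of regularizing bifunctions. The bifunction

$$g(x,y)=\langle x,y-x\rangle+\|y\|^2-\|x\|^2$$

satisfies H1–H3 with $\beta=1$. It grows quadratically in $y$, so it violates H4 on every unbounded $C$.

**Example 3.2.** Let $C=\mathbb R$, $g(x,y)=x(y-x)$ and $f(x,y)=a(x)(x-y)$, with $a$ continuous and positive. Then $f$ is pseudomonotone and satisfies H1–H2, and $S(f,C)=\emptyset$. Moreover,

$$S(f_\lambda,C)=\{x:a(x)=\lambda x\}.$$

For $a(x)=2+\sin x$, this set is nonempty for every $\lambda>0$. Theorem 3.2 therefore applies, although $f$ is not monotone and fails H5. For $a(x)=1+x^2$, the set is empty when $0<\lambda<2$. Hence pseudomonotonicity alone does not suffice in Theorem 3.1.

## 4. Conclusion

Let $f$ be pseudomonotone with H1–H2, and let $g$ satisfy H1–H3. Then a sequence of regularized solutions with vanishing parameter is bounded exactly when $EP(f,C)$ is solvable. Such sequences exist whenever $f$ is monotone or satisfies H5. The criterion follows from the estimate (3.1) and one weak limit, and the existence statement adds only Fan's inequality on bounded sets.
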